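# Sharp loss factors for anytime-valid Monte-Carlo tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Ramdas construct anytime-valid Monte-Carlo tests by betting on whether each resampled statistic exceeds the observed one. Their binomial strategy, tuned to a level $\alpha$, has rejected by the time the ordinary permutation p-value falls to about $\alpha/2.72$. We determine how small this loss factor can be for procedures that see only these comparisons.

If the strategy may depend on the level, the best constant that works for all levels is $\pi^2/6$. This follows from an exact criterion: with $L_t$ exceedances among $t$ resamples, $b_{L_t+1}/(t+1)$ is an anytime-valid p-value if and only if $\mathbb E\sup_k\Gamma_k/b_k\le1$, where the $\Gamma_k$ are unit-rate Poisson arrival times.

If one strategy has to serve all levels, no constant factor is possible. For nonincreasing $g$, the running maximum of the wealth can dominate a positive multiple of $g(\text{permutation p-value})$ if and only if $\int_0^1 qg(q)^2dq<\infty$. The loss at p-value $q$ can thus be of order $\log^{1/2+\varepsilon}(e/q)$, which beats every p-to-e calibrator, but not of order $\log^{1/2}(e/q)$. For strategies that ignore the order of the exceedances, including all log-optimal ones, the condition is instead $\int_0^1g<\infty$.

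## 1 Introduction

Let $Y_0$ be a test statistic computed from the data, and let $Y_1,Y_2,\dots$ be its values on permuted or resampled data, exchangeable given $Y_0$. The null hypothesis $H_0$ is that the whole sequence $Y_0,Y_1,\dots$ is exchangeable. Break ties at random and put $I_t=\mathbf 1\{Y_t\ge Y_0\}$. Call $I_t=1$ a *loss* and $I_t=0$ a *win*. With $L_t=I_1+\dots+I_t$, the permutation p-value is

$$Q_t^{\rm perm}=\frac{L_t+1}{t+1},\qquad t\ge0 .$$

It is valid for fixed $t$, but not if we watch it and stop when it is small.

Fischer and Ramdas [5] obtain validity at all times by betting on the indicators $I_t$. Their Proposition 4.3 shows that a strategy tuned to $\alpha$ has reached wealth $1/\alpha$ by time $T$ whenever

$$Q_T^{\rm perm}\le 1\big/\big\lceil\sqrt{2\pi e^{1/6}}/\alpha\big\rceil .$$

They interpret $\sqrt{2\pi e^{1/6}}\approx2.72$ as a cost of sequential testing, and note that some cost is unavoidable. How small can it be? And what does it become if a single wealth process must produce the p-value at every level, as in their general algorithm? We answer both questions.

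### 1.1 The approach at a high level

Throughout, $\mathbb P$ and $\mathbb E$ refer to $H_0$. The limiting p-value $Q_{\lim}=\lim_t Q_t^{\rm perm}$ is uniform on $[0,1]$. Given $Q_{\lim}=q$, the indicators are i.i.d. Bernoulli$(q)$, a law we denote by $\mathbb P_q$ [5, Section 2.2].

Let $\mathcal I_t=\sigma(I_1,\dots,I_t)$, let $S_k$ be the time of the $k$-th loss, and put $S=S_1$. Then $L_t$ is uniform on $\{0,\dots,t\}$, so $\mathbb P(S>t)=1/(t+1)$. Moreover,

$$\mathbb P(I_{t+1}=1\mid\mathcal I_t)=\frac{L_t+1}{t+2},\qquad \mathbb P(Q_{\lim}\le u\mid \mathcal I_t)=\mathbb P\big(\mathrm{Bin}(t+1,u)>\ell\big)\Big|_{\ell=L_t}.\tag{1}$$

An adapted process $(Q_t)$ is an *anytime-valid p-value* if $\mathbb P(\exists t:Q_t\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.

A *wealth process* is a nonnegative $(\mathcal I_t)$-supermartingale $W$. We write $M_t=\max_{s\le t}W_s$ and $M_\infty=\sup_sW_s$. If $W_0\le1$, then $1/M_t$ is anytime-valid by Ville's inequality. By the Doob decomposition, such a $W$ is dominated by a nonnegative martingale started at one, that is, by a betting strategy in the sense of [5]. The *aggressive strategy* of [5] has wealth $(t+1)\mathbf 1\{S>t\}$ and maximum $S$.

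We will use Ville's inequality in conditional form. If $A\in\mathcal I_t$ and $M_{t-1}\le y$ on $A$, then

$$\mathbb E[W_t;A]\ \ge\ y\,\mathbb P(A,\,M_\infty>y).\tag{2}$$

To answer the first question, we show that the Poisson regime of very small levels is the worst case for every rejection boundary. The second question turns on the first loss. Before it, aggressive betting tracks $1/Q_t^{\rm perm}$ exactly. The gambler therefore needs a reserve only for the case where an early loss is followed by a small p-value. The probability of that case is quadratic in the p-value, which produces the square root.

### 1.2 Related work

Besag and Clifford [2] introduced the sequential p-value $h/S_h$. Fischer and Ramdas recover it by a single strategy for $h=1$, and by one strategy per level for general $h$. Fischer, Barry and Ramdas [4] develop the level-by-level construction in general.

Stoepker and Castro [14] observe that the p-value of a binomial mixture strategy tuned to $\alpha$ says little beyond the decision at $\alpha$. They propose a p-value based on confidence sequences instead. Koning and van Meer [8] show that a fixed-sample test can be matched sequentially at one prescribed horizon without loss. We match all horizons at once.

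The closest work to Section 2 is by Schulte-Geers and Stadje [11], who compute exact values of the distribution of the maximal proportion in Pólya's urn. For integer $N$, the event $\{\exists t:Q^{\rm perm}_t\le1/N\}$ says that the proportion of wins in such an urn exceeds $1-1/N$. Along these levels, the number $\pi^2/6$ is therefore implicit in their work. What we add is the inequality for all boundaries and all levels, the exact validity criterion, and the lower bound on power.

The closest work to Sections 3–5 is by Shafer, Shen, Vereshchagin and Vovk [12]. They show that every exact p-value equals $1/M_\infty$ for a test martingale in a filtration built for that purpose. In a prescribed filtration, the standard tool is a calibrator, meaning a nonincreasing $g$ with $\int_0^1g\le1$ [12, 15]. Ramdas, Ruf, Larsson and Koolen [10] study the general relation between p-processes and martingales. We know of no earlier determination of what a running maximum can guarantee in the Monte-Carlo filtration.

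### 1.3 Outline and contributions

Section 2 proves the validity criterion and shows that $\pi^2/6$ is the optimal constant. Section 3 constructs a single strategy that works at all levels, and Section 4 proves the matching lower bound. Section 4 also shows that strategies ignoring the order of the losses do strictly worse. Section 5 treats a fixed number $T$ of permutations, where the optimal factor for a single strategy lies between $(1-o(1))\sqrt{\log T}$ and $(1+o(1))\sqrt{2\log T}$.

## 2 An exact criterion for anytime validity

### 2.1 A boundary crossing inequality

Let $\Gamma_0=0$, and let $\Gamma_k$ be the partial sums of i.i.d. standard exponential variables. For a sequence $b$ with values in $(0,\infty]$, define

$$Q_t^b=\frac{b_{L_t+1}}{t+1},\qquad \kappa(b)=\mathbb E\sup_{k\ge1}\frac{\Gamma_k}{b_k}.$$

**Theorem 2.1.** *For every $\alpha\in(0,1)$,*

$$\mathbb P(\exists t\ge0:Q_t^b\le\alpha)\le\kappa(b)\,\alpha .$$

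*The left side divided by $\alpha$ tends to $\kappa(b)$ as $\alpha\to0$. In particular, $(Q_t^b)$ is anytime-valid if and only if $\kappa(b)\le1$.*

The proof combines Siegmund's duality [13] with a convex comparison of the kind used by Hoeffding [6].

*Proof.* The last time with $L_t=k-1$ is $S_k-1$. The event in question is therefore $\{\exists k:S_k\ge n_k\}$ with $n_k=b_k/\alpha$, and we must show

$$\mathbb P(\exists k:S_k\ge n_k)\le\mathbb E\sup_k\Gamma_k/n_k.\tag{3}$$

By monotone convergence, assume that only finitely many $n_k$ are finite. Rounding them up preserves the left side and does not increase the right side. So let the finite ones be integers in $\{1,\dots,N\}$.

Let $k_n$ be the largest $k$ with $n_k=n$, or $0$ if there is none. If some $k_n\ge n$, the right side of (3) is at least one, so assume $k_n<n$. Put $X_n=L_{n-1}$, and let $\Pi_\lambda$ be a Poisson process of rate $\lambda$. Then (3) reads

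$$\mathbb P(\exists n\le N:X_n<k_n)\le\int_0^\infty\mathbb P(\exists n\le N:\Pi_\lambda(n)<k_n)\,d\lambda.\tag{4}$$

*Two Markov chains.* By (1), $(X_n)$ is a Markov chain with $X_1=0$. For $0\le j\le n+1$,

$$\mathbb P(X_{n+1}<j\mid X_n=\ell)=\mathbb P\big(j-\mathrm{Ber}(\tfrac{j}{n+1})>\ell\big).\tag{5}$$

On the right of (4), integrating over $\lambda$ gives a path with increments $d_1,\dots,d_n$ and total $\ell$ the mass $\ell!/(n^{\ell+1}d_1!\cdots d_n!)$. These masses define a Markov chain $(\tilde X_n)$. Its initial measure is counting measure on $\{0,1,\dots\}$, and its transition probabilities from time $n$ are

$$\ell\mapsto i:\qquad\binom i\ell\Big(\frac n{n+1}\Big)^{\ell+1}\Big(\frac1{n+1}\Big)^{i-\ell}.$$

Thus $\tilde X_{n+1}+1$ is the time of the $(\ell+1)$-th success in trials with success probability $n/(n+1)$. Hence

$$\mathbb P(\tilde X_{n+1}<j\mid\tilde X_n=\ell)=\mathbb P\big(j-\mathrm{Bin}(j,\tfrac1{n+1})>\ell\big).\tag{6}$$

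*Their duals.* Define a chain backwards in time by $K_N=k_N$ and

$$K_n=\max\big\{k_n,\ K_{n+1}-\mathrm{Ber}\big(\tfrac{K_{n+1}}{n+1}\big)\big\}.$$

It is well defined, since $K_n\le n$ by induction. Define $\tilde K_n$ in the same way, with $\mathrm{Bin}(\tilde K_{n+1},\frac1{n+1})$ in place of the Bernoulli variable. Backward induction with (5) gives

$$\mathbb P(\exists m\in[n,N]:X_m<k_m\mid X_n=\ell)=\mathbb P(K_n>\ell),$$

and (6) gives the same identity for $\tilde X$ and $\tilde K$. So the left side of (4) is $\mathbb P(K_1>0)=\mathbb EK_1$. The right side is $\sum_{\ell\ge0}\mathbb P(\tilde K_1>\ell)=\mathbb E\tilde K_1$.

*Comparison.* Define $\psi_1(j)=j$ and

$$\phi_n(j)=\psi_n(\max\{k_n,j\}),\qquad\psi_{n+1}(j)=\mathbb E\,\phi_n\big(\mathrm{Bin}(j,\tfrac n{n+1})\big).$$

Then $\mathbb E\tilde K_1=\psi_N(k_N)$. All these functions are nondecreasing and convex, because the $r$-th difference of $j\mapsto\mathbb E\phi(\mathrm{Bin}(j,p))$ is $p^r\,\mathbb E\Delta^r\phi(\mathrm{Bin}(j,p))$.

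For $j\ge1$, the variable $j-\mathrm{Ber}(\frac j{n+1})$ takes values in $\{j-1,j\}$ and has the same mean as $\mathrm{Bin}(j,\frac n{n+1})$. At every integer, $\phi_n$ lies on or above the line through its values at $j-1$ and $j$. Therefore $\mathbb E\phi_n(j-\mathrm{Ber}(\frac j{n+1}))\le\psi_{n+1}(j)$, and this also holds for $j=0$.

It follows that $\mathbb E\psi_n(K_n)\le\mathbb E\psi_{n+1}(K_{n+1})$ for each $n<N$. Hence $\mathbb EK_1\le\psi_N(k_N)$, which proves (4).

*Sharpness.* We have

$$\frac1\alpha\,\mathbb P(\exists t:Q_t^b\le\alpha)=\int_0^{1/\alpha}\mathbb P_{\alpha\lambda}(\exists k:\alpha S_k\ge b_k)\,d\lambda.$$

Under $\mathbb P_{\alpha\lambda}$, the vector $(\alpha S_k)_{k\le m}$ converges in law to $(\Gamma_k/\lambda)_{k\le m}$ as $\alpha\to0$. By Fatou's lemma, the lower limit of the integral is at least $\mathbb E\max_{k\le m}\Gamma_k/b_k$. Let $m\to\infty$. ∎

One expectation thus decides validity at all levels and all times. For example, take $b_h=h$ and all other $b_k=\infty$. Then $\kappa(b)=1$, which is the validity of the Besag–Clifford p-value.

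### 2.2 The optimal loss factor is $\pi^2/6$

**Corollary 2.2.** *For $h>0$, let $c_h=h\sum_{j\ge0}(h+j)^{-2}$. The process $c\,(L_t+h)/(t+1)$ is anytime-valid if and only if $c\ge c_h$. In particular, $\frac{\pi^2}6Q_t^{\rm perm}$ is anytime-valid, and no smaller multiple is.*

*Proof.* The law of $Z=\sup_k\Gamma_k/(k-1+h)$ comes from a classical computation for the Poisson process [9], which we repeat.

Write $\lambda>1$ as $\theta/(1-e^{-\theta})$ with $\theta>0$. The martingale $\exp\{\theta(t-\Pi_\lambda(t))\}$ has no upward jumps and tends to zero. Optional stopping gives

$$\mathbb P(Z>\lambda)=\mathbb P\big(\sup_t\,(t-\Pi_\lambda(t))>h\big)=e^{-h\theta}.$$

So $Z$ has the law of $\Theta/(1-e^{-\Theta})=\sum_{j\ge0}\Theta e^{-j\Theta}$, where $\Theta$ is exponential with rate $h$. Its mean is $c_h$. Apply Theorem 2.1. ∎

To state this as a bet, let $A=\{\exists t:Q_t^{\rm perm}\le6\alpha/\pi^2\}$. The martingale $\mathbb P(A\mid\mathcal I_t)/\mathbb P(A)$ is at least $1/\alpha$ as soon as $A$ has occurred. At $\alpha=0.05$, the threshold that guarantees rejection rises from $1/55\approx0.018$ in [5] to about $0.030$.

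Could a test that rejects on other paths achieve the same power with a smaller constant? It cannot.

**Proposition 2.3.** *Let $0<C<\pi^2/6$, and let $\alpha$ be sufficiently small, depending on $C$. Let $\tau$ be the rejection time of a possibly randomized sequential test based on the indicators, with $\mathbb P(\tau<\infty)\le\alpha$. Then there are $T$ and $u$ such that, under the alternative $Q_{\lim}\sim U[0,u]$, the event $\{\tau\le T\}$ is less likely than $\{Q_T^{\rm perm}\le\alpha/C\}$.*

*Proof.* Suppose not. Fix $T$ and put $h=\lfloor(T+1)\alpha/C\rfloor$. The fixed test fails to reject exactly when $L_T\ge h$. This has probability $O(u^h)$ as $u\to0$.

A particular sequence of $T$ indicators with $\ell<h$ losses has probability of order $u^\ell$. Given any such sequence, $\tau\le T$ must therefore hold with probability one.

This applies to every $T$. Hence $\mathbb P(\tau<\infty)\ge\mathbb P(\exists T:Q_T^{\rm perm}\le\alpha/C)$. By Theorem 2.1 the right side is $(\pi^2/6+o(1))\alpha/C$, which exceeds $\alpha$ for small $\alpha$. ∎

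## 3 The insured aggressive strategy

We now look for one wealth process that serves every level. From here on, $g:(0,1]\to[0,\infty)$ is nonincreasing, and

$$\|g\|=\Big(\int_0^1q\,g(q)^2\,dq\Big)^{1/2}.$$

### 3.1 A prescribed loss squares the probability

Call an event in $\sigma(I_1,I_2,\dots)$ *decreasing* if it is preserved when losses are changed to wins.

**Lemma 3.1.** *If $A$ is decreasing, then $\mathbb P(A,\,I_s=1)\le\mathbb P(A)^2$ for every $s\ge1$.*

The proof joins the superposition argument of Bollobás and Thomason [3] to a moment inequality for "new better than used" distributions [1].

*Proof.* The function $\beta(q)=\mathbb P_q(A)$ is nonincreasing, and $\mathbb P_q(A,I_s=1)\le q\beta(q)$.

Take independent sequences with laws $\mathbb P_p$ and $\mathbb P_q$. Their coordinatewise maximum has law $\mathbb P_{p+q-pq}$, and it lies in $A$ only if both sequences do. So $\beta(p+q)\le\beta(p)\beta(q)$ whenever $p+q\le1$. Therefore

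$$\int_0^1r\beta(r)\,dr=\iint_{p,q\ge0,\ p+q\le1}\beta(p+q)\,dp\,dq\le\Big(\int_0^1\beta\Big)^2.\qquad∎$$

### 3.2 A guarantee at all levels

Call $(Q_t)$ *monotone* if each $Q_t$ is a nondecreasing function of $I_1,\dots,I_t$.

Our strategy bets half of its capital aggressively. With the other half it buys a claim that pays the target wealth only if the aggressive half fails to reach it. Hedging an all-time supremum by its conditional expectation is an idea from [12]. The saving comes from restricting the claim to early losses.

**Theorem 3.2.** *Let $(Q_t)$ be a monotone anytime-valid p-value with values in $(0,1]$, and suppose $\|g\|^2\le1/8$. Put $G=\sup_tg(Q_t)$. Then*

$$W_t=\frac{t+1}2\,\mathbf 1\{S>t\}+\mathbb E\big[G\,\mathbf 1\{S<2G\}\mid\mathcal I_t\big]$$

*is a nonnegative martingale with $W_0\le1$, and $M_t\ge g(Q_t)$ for all $t$.*

*Proof.* Let $u(y)$ be the length of the interval $\{g>y\}$, so that $\|g\|^2=\int_0^\infty y\,u(y)^2dy$. The event $\{G>y\}$ is decreasing. It implies $Q_t\le u(y)$ for some $t$, so its probability is at most $u(y)$. Lemma 3.1 gives

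$$\begin{aligned}\mathbb E[G;\,S<2G]&=\sum_{s\ge1}\int_0^\infty\mathbb P\big(G>\max\{y,s/2\},\ S=s\big)\,dy\\&\le2\int_0^\infty\!\!\int_0^\infty u(\max\{y,z\})^2\,dy\,dz=4\|g\|^2\le\tfrac12 .\end{aligned}$$

Thus $W$ is a martingale with $W_0\le1$. For the guarantee there are three cases.

- Suppose $t<S$. Since $\mathbb P(S>t)=1/(t+1)$, validity forces $Q_t\ge1/(t+1)$. Also $qg(q)\le\sqrt2\,\|g\|\le1/2$ for all $q$. Hence $g(Q_t)\le(t+1)/2\le W_t$.
- Suppose $2g(Q_t)\le S\le t$. Then $M_t\ge W_{S-1}\ge S/2\ge g(Q_t)$.
- Suppose $S\le t$ and $S<2g(Q_t)$. This event belongs to $\mathcal I_t$, and on it the claim pays $G\ge g(Q_t)$. Hence $W_t\ge g(Q_t)$. ∎

For $0<\varepsilon\le1/2$, the function $g(q)=\sqrt\varepsilon/\big(2q\log^{1/2+\varepsilon}(e/q)\big)$ is nonincreasing and has $\|g\|^2=1/8$. So for every monotone anytime-valid p-value there is a single strategy with

$$\frac1{M_t}\le\frac2{\sqrt\varepsilon}\,Q_t\log^{1/2+\varepsilon}(e/Q_t)\qquad\text{for all }t .$$

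This $g$ is not integrable, so no positive multiple of it is a calibrator. There is no conflict with the theory of calibration, because the guarantee concerns $M_t$, which need not be an e-value.

## 4 No single strategy can do better

### 4.1 The matching lower bound

**Lemma 4.1.** *Every wealth process with $W_0\le1$ satisfies $\mathbb E[S;\,M_\infty>S]\le1$.*

*Proof.* The atom $\{S>t\}$ of $\mathcal I_t$ has probability $1/(t+1)$, so $W_t\le t+1$ on it. Thus $M_{s-1}\le s$ on $\{S=s\}$. By (2),

$$\mathbb E[W_s;S=s]\ge s\,\mathbb P(S=s,\,M_\infty>s).$$

Sum over $s$ and use $\mathbb EW_S\le1$. ∎

Define two prices:

- $V(g)$ is the infimum of $W_0$ over wealth processes with $M_t\ge g(Q_t^{\rm perm})$ for all $t$.
- $V_\infty(g)$ is the infimum of $W_0$ over wealth processes with $M_\infty\ge g(Q_{\lim})$ almost surely.

The first asks for the guarantee of [5, Proposition 4.3] at all levels. The second asks only for an all-level version of zero resampling risk, with no deadline.

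**Theorem 4.2.** *For every nonincreasing $g$,*

$$\tfrac13\|g\|\le V_\infty(g)\le V(g)\le5\|g\| .$$

*Proof.* The middle inequality holds because $Q_t^{\rm perm}\to Q_{\lim}$ and $g$ is almost everywhere continuous.

For the last inequality, put $\zeta=\pi^2/6$ and $\tilde g(q)=g(q/\zeta)$, so that $\|\tilde g\|\le\zeta\|g\|$. By Corollary 2.2, the monotone process $Q_t=\min\{1,\zeta Q_t^{\rm perm}\}$ is anytime-valid. Also $\tilde g(Q_t)\ge g(Q_t^{\rm perm})$. Rescaling Theorem 3.2 gives $V(g)\le\sqrt8\,\zeta\|g\|\le5\|g\|$.

For the first inequality, rescale so that $W_0\le1$ and $M_\infty\ge g(Q_{\lim})$. Ville's inequality gives $g(q)\le1/q$. For integers $1\le s<g(q)$ we then have $(1-q)^{s-1}\ge1/e$. By Lemma 4.1,

$$1\ge\mathbb E[S;\,g(Q_{\lim})>S]=\int_0^1\sum_{1\le s<g(q)}s\,q(1-q)^{s-1}dq\ge\frac1{2e}\int_0^1q\,g(q)\,(g(q)-1)\,dq .$$

Since $qg(q)\le1$, this yields $\|g\|^2\le2e+1<9$. ∎

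In particular, no strategy guarantees $1/M_\infty\le CQ_{\lim}\log^{1/2}(e/Q_{\lim})$ almost surely, whatever the constant $C$.

**Remark 4.3.** Randomization, or knowledge of all sequential ranks, changes this lower bound by at most a factor of two.

Let $W$ be a nonnegative supermartingale with $\mathbb EW_0\le1$ in a filtration $\mathcal F_t\supseteq\mathcal I_t$. Assume that the future indicators are conditionally independent of $\mathcal F_t$ given $\mathcal I_t$, and that $M_\infty\ge g(Q_{\lim})$. Ville's inequality gives $\mathbb P(M_{s-1}\le2s\mid S\ge s)\ge1/2$. Applying (2) in $\mathcal F_s$ with $y=2s$, and using the conditional independence, we get

$$\mathbb E[W_s;S=s]\ge s\,\mathbb P(S=s,\ g(Q_{\lim})>2s).$$

The last step of the proof above now applies to $g/2$.

### 4.2 The aggressive strategy is asymptotically most powerful

**Corollary 4.4.** *Fix a wealth process with $W_0\le1$. Then $\mathbb P(M_\infty>S\mid Q_{\lim}\le u)\to0$ as $u\to0$. Consequently, for every $\lambda>0$,*

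$$\limsup_{\alpha\to0}\ \mathbb P(M_\infty\ge1/\alpha\mid Q_{\lim}\le\lambda\alpha)\le\frac{1-e^{-\lambda}}\lambda ,$$

*with equality for the aggressive strategy.*

*Proof.* For $\varepsilon>0$, a union bound gives $\mathbb P(S<\varepsilon/u\mid Q_{\lim}\le u)\le\varepsilon$. By Lemma 4.1 and dominated convergence,

$$\mathbb P(M_\infty>S\ge\varepsilon/u)\le\frac u\varepsilon\,\mathbb E[S;\,M_\infty>S\ge\varepsilon/u]=o(u).$$

This proves the first claim. For the second, $M_\infty\ge1/\alpha$ implies $M_\infty>S$ or $S\ge1/\alpha$. The conditional probability of the latter event tends to $\lambda^{-1}\int_0^\lambda e^{-x}dx$. ∎

Against the alternative $Q_{\lim}\sim U[0,\alpha]$, the limiting p-value has power one. Any strategy chosen independently of the level has power at most $1-1/e+o(1)$ as $\alpha\to0$, even with unlimited permutations.

The level-dependent bets used in [5, Section 6.3] are also unavoidable.

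**Corollary 4.5.** *For integer $h\ge2$, no wealth process has $1/M_\infty$ almost surely bounded by a constant multiple of the Besag–Clifford p-value $h/S_h$.*

*Proof.* Otherwise we may assume $W_0\le1$ and $M_\infty\ge S_2/c$ for an integer $c\ge1$. For every $s$,

$$\mathbb P(S_2>cs\mid S=s)=\frac{s(s+1)}{cs(cs+1)}\ge c^{-2}.$$

Then $\mathbb E[S;M_\infty>S]\ge c^{-2}\,\mathbb ES=\infty$, contradicting Lemma 4.1. ∎

### 4.3 The order of the losses matters

Call $W$ *order-invariant* if $W_t=w_t(L_t)$ for some functions $w_t$. This includes the aggressive strategy, the binomial strategies and their mixtures, without futility modifications. By [5, Theorem 5.1], it includes every log-optimal strategy.

The restriction looks harmless: given $L_t$, all orders of the losses are equally likely under both the null and the alternative. Nevertheless, it removes the whole gain over calibration. Let $V^{\rm inv}$ and $V_\infty^{\rm inv}$ be the two prices within this class.

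**Theorem 4.6.** *For every nonincreasing $g$,*

$$\tfrac1{24}\int_0^1g\le V_\infty^{\rm inv}(g)\le V^{\rm inv}(g)\le2\int_0^1g .$$

*Proof.* If the mean of a binomial distribution is an integer, it is also a median [7]. So (1) gives $\mathbb P(Q_{\lim}\le Q_t^{\rm perm}\mid\mathcal I_t)\ge1/2$. For integrable $g$, the order-invariant martingale $2\,\mathbb E[g(Q_{\lim})\mid\mathcal I_t]$ therefore dominates $g(Q_t^{\rm perm})$. This proves the last inequality. The middle one follows as in Theorem 4.2.

For the first inequality, let $W_0\le1$ and $M_\infty\ge g(Q_{\lim})$. Put

$$x_t=\frac{w_t(1)}{t(t+1)}=\mathbb E[W_S;S=t],\qquad m_t=1+2\sum_{i=1}^t i\,x_i .$$

Then $\sum_tx_t\le1$. The supermartingale property gives $w_t(1)\ge\frac t{t+2}w_{t+1}(1)$, so $(x_t)$ is nonincreasing. Hence, for $1\le r\le t$,

$$w_r(1)=2x_r\sum_{i=1}^ri\le m_t .$$

Now move the loss to the front. On $A_t=\{I_1=1,\ I_2=\dots=I_t=0\}$ we have $M_t\le m_t$. With $n=t+1$, formula (1) gives

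$$\mathbb P(Q_{\lim}\le1/n\mid A_t)=1-(1-\tfrac1n)^n-(1-\tfrac1n)^{n-1}\ge1-\tfrac1e-\tfrac12>\tfrac18 .$$

If $g(1/n)>8m_t$, then (2) with $y=8m_t$ would give $W_t>m_t$ on $A_t$, which is false. So $g(1/(t+1))\le8m_t$, and

$$\int_0^1g\le\sum_{t\ge1}\frac{8m_t}{t(t+1)}=8\Big(1+2\sum_{i\ge1}x_i\Big)\le24.\qquad∎$$

## 5 A fixed number of permutations

Let $C_T$ be the infimum of $W_0$ over wealth processes with $M_T\ge1/Q_T^{\rm perm}$ on every path. Equivalently, $C_T$ is the best factor with which one strategy, started at one, reproduces the permutation p-value by time $T$.

Write $v_T=\sum_{i=1}^T1/i$. Requiring $W_T\ge1/Q_T^{\rm perm}$ would cost exactly $\mathbb E[1/Q_T^{\rm perm}]=v_{T+1}$. This is the harmonic calibrator of [5, Appendix B].

**Theorem 5.1.** *For all $T\ge1$, we have $C_T\le\sqrt{1+2v_T}$. As $T\to\infty$, we have $C_T\ge(1-o(1))\sqrt{\log T}$.*

*Proof.* Put $X=1/Q_T^{\rm perm}$. For $s\le T$, exchangeability gives

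$$\mathbb P(L_T=\ell,\,I_s=1)=\frac\ell{T(T+1)}.\tag{7}$$

*Upper bound.* Let $a_t=\sqrt{1+2(v_T-v_t)}$. For $t\le T$, define

$$W_t=\begin{cases}(t+1)a_t,&t<S,\\ \mathbb E\big[X\,\mathbf 1\{X>Sa_{S-1}\}\mid\mathcal I_t\big],&t\ge S,\end{cases}$$

and keep $W$ constant after $T$. If there is no loss, then $W_T=X$. Otherwise, either $W_{S-1}\ge X$ or $W_T=X$. So $M_T\ge X$.

After the first loss, $W$ evolves as a martingale. It remains to check step $s$ on $\{S\ge s\}$. With $m=sa_{s-1}\ge1$, the supermartingale inequality there reads

$$\mathbb E[X;\,X>m,\,S=s]\le a_{s-1}-a_s .$$

By (7), each value $\ell\ge1$ of $L_T$ contributes at most $1/T$ to the left side. At most $T/m$ such values have $X>m$. The left side is therefore at most

$$\frac1{sa_{s-1}}\le\frac{2/s}{a_{s-1}+a_s}=a_{s-1}-a_s .$$

*Lower bound.* Let $W_0=C$ and $M_T\ge X$. Then $C\ge1$ by Ville's inequality, and we may assume $C\le\log T$. Now put $a_t=\mathbb E[W_t;S>t]$. Thus $W_t=(t+1)a_t$ on $\{S>t\}$, and

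$$a_{s-1}-a_s\ge\mathbb E[W_s;S=s]\ge0 .$$

Let $R=(\log T)^{1/4}$ and $K=\lceil e^R\rceil$. Let $J$ be the largest integer with $K^{J+1}\le T$, and set $A_j=a_{K^j}+R$.

Fix $0\le j<J$ and an integer $s$ with $CK^j<s\le K^{j+1}$. Put $y=sA_j$ and $z=(T+1)/y$. Then $z\ge K/(C+R)\to\infty$. On $\{S=s\}$,

$$M_{s-1}\le\max\{CK^j,\ s\,a_{K^j}\}\le y .$$

Given $L_T=\ell$ and $I_s=1$, a loss before time $s$ has probability at most $(s-1)(\ell-1)/(T-1)$. When $\ell+1<z$, this is at most $s/y\le1/R$. So (2) and (7) give, uniformly in $j$ and $s$,

$$a_{s-1}-a_s\ge y\,\mathbb P(S=s,\,X>y)\ge y\Big(1-\frac1R\Big)\sum_{1\le\ell<z-1}\frac\ell{T(T+1)}\ge\frac{1-o(1)}{2sA_j}.$$

The sum of $1/s$ over this range is $(1-o(1))R$, because $\log C=o(R)$. Hence $A_{j+1}\le A_j-d/A_j$, where $d=(\frac12-o(1))R$ does not depend on $j$.

Squaring and using $A_j\ge R$ gives $A_{j+1}^2\le A_j^2-2d+1$. Since $J\sim(\log T)/R$,

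$$(C+R)^2\ge A_0^2\ge J(2d-1)=(1-o(1))\log T .$$

Finally, $R=o(\sqrt{\log T})$. ∎

For $T=1000$, this strategy loses a factor below $4$, against about $7.5$ for harmonic calibration. For $T=10^6$, the two factors are about $5.5$ and $14.4$.

## 6 Discussion

The cost of matching the permutation p-value at all times depends on what the gambler is allowed to do. The table gives the loss factor when the permutation p-value equals $q$. In the last two rows, $\varepsilon>0$ is arbitrary.

| Procedure based on the loss indicators | Attainable loss factor | Unattainable loss factor |
|---|---|---|
| One strategy per level | $\pi^2/6$ | any smaller constant |
| One strategy | $O(\log^{1/2+\varepsilon}(e/q))$ | $O(\log^{1/2}(e/q))$ |
| One order-invariant strategy | $O(\log^{1+\varepsilon}(e/q))$ | $O(\log(e/q))$ |

An analyst who needs only a p-value can multiply $Q_t^{\rm perm}$ by $1.645$ and stop at will. An analyst who wants the p-value to come from one wealth process must accept an unbounded factor. The best growth rate for that factor is reached only by strategies that remember the order of the losses.

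These results compare guarantees. They do not assert that our tests are more powerful than those of [5] against every alternative. The constant $\pi^2/6$ is sharp as $\alpha\to0$, and a smaller one can suffice at a particular level. We have not closed the gap of $\sqrt2$ in Theorem 5.1, and the constants in Theorems 4.2 and 4.6 are not optimized.
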